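# A Short Proof of the Generalization Bound of Gradient Descent for Non-Convex Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning models are often trained by gradient descent (GD) on a non-convex objective. Dong, Yang, Zhu, Wang and Xue proved a high-probability bound on the generalization gap of such models in terms of the learning rates and the number of iterations. Their proof passes through symmetrization, contraction, covering numbers and Dudley's entropy integral. In this paper, we prove the same bound without any of these tools. We first show, by comparing two values of a function, that a centered Lipschitz loss inside an expected supremum can be replaced by a Gaussian linear function. We then combine this fact with McDiarmid's inequality, the only external result needed, and obtain the bound with the constant $4\sqrt2$. Finally, a small variation reduces the dependence on the number $Q$ of parameters from $Q\sqrt{\ln Q}$ to $\sqrt Q$.

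## 1 Introduction

Distance-based classifiers depend on the choice of distance, and metric learning makes that choice from data. When the training problem is non-convex, the learned metric also depends on how the optimizer is run. The main theorem of Dong et al. [5, Theorem 3] quantifies this dependence. For GD with $n$ examples and $Q$ parameters, it bounds the generalization gap by the sampling error of a single fixed hypothesis plus a term of order $Q\sqrt{\ln(2Q/\delta_1)}/n$. The training schedule enters only the latter term.

The proof in [5] has a short part and a long part. The short part places the output of GD in a small deterministic set. The long part establishes uniform convergence on that set. It introduces Rademacher averages, contracts away the loss, transfers covers from parameters to functions, estimates their size by volume, invokes Dudley's chaining theorem, and evaluates the resulting integral. The usual shortcut of a single cover would weaken the theorem by a factor $\sqrt{\ln n}$.

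Our aim is to replace the long part by a direct argument. We make three contributions.

1. We give a proof of a few lines that a centered Lipschitz loss can be replaced by a Gaussian linear function (Lemma 1). It works directly with the generalization gap, without a ghost sample or random signs.

2. We deduce the main theorem of [5] at full strength (Theorem 1). After the replacement, it only remains to maximize a linear function over a cube.

3. We show that a ball in place of the cube improves the dependence on $Q$ (Corollary 1).

### 1.1 Related work

**Stability and localization** The recursion that compares two runs of a gradient method on neighboring samples comes from Hardt, Recht and Singer [7]. Liu, Lugosi, Neu and Tao [8] used stability of the parameters to confine the output to a small set, and applied McDiarmid's inequality to the largest gap on that set. They treat linear predictors, while [5] carries out this plan for predictors that are Lipschitz in their parameters. We keep this plan, and our Lemma 2 is essentially Lemma 2 of [5], reproved for completeness. Our change is in how the expected largest gap is bounded.

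**Contraction inequalities** The closest technique is Maurer's vector-contraction inequality [9], which extends an argument of Meir and Zhang [11]. We borrow two ideas from it: exchanging one summand at a time, and writing a Euclidean norm as a Gaussian average. Maurer's argument applies to a Rademacher sum, so the gap must first be symmetrized. Ours compares each point with a near-maximizer of the other summands, and needs the exchanged summand only to be centered and Lipschitz. The resulting estimate, Eq. 3, also follows from symmetrization and [9]. Our contribution is its direct proof, of which we know no earlier version.

**Bounds from uniform stability** A line of work on $\gamma$-uniformly stable algorithms [2, 6, 3] has led to the bound $O\big(\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/n}\big)$ of Nguyen-Cung and Nguyen [12], which is optimal for that class [4, 13]. It applies to GD and does not involve $Q$. However, it does not contain the theorem of [5], whose stability term grows only as the square root of $\ln(1/\delta)$ and whose sampling term has the constant of Hoeffding's inequality. Its proofs are also considerably longer than the one below.

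## 2 Preliminaries

### 2.1 Notation

The training sample $z^n=(z_1,\dots,z_n)$ consists of i.i.d. pairs $z_i=(x_i,y_i)\in\mathcal Z$. A classifier $h(x,w)$ has parameter $w\in\mathcal W\subseteq\mathbb R^Q$, and its loss at $z=(x,y)$ is $r(z,w)=l(h(x,w),y)\in[0,C_r]$. The test and training errors are
$$R(w)=\mathbb E_z\, r(z,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n r(z_i,w).$$
We write $\|\cdot\|$ for the Euclidean norm, $w_{[q]}$ for the $q$th coordinate of $w$, and $s_+=\max\{s,0\}$. Gradients are taken in $w$.

Losses and gradients are assumed measurable. Every random supremum below is of a continuous function on a subset of $\mathbb R^Q$, so it equals a countable supremum and is measurable.

### 2.2 Definitions

**Definition 1.** A map $f$ is *$L$-Lipschitz* if $\|f(w)-f(w')\|\le L\|w-w'\|$ throughout its domain.

**Definition 2.** A real- or vector-valued function of $z^n$ has *differences bounded by $c$* if replacing any one example changes its value by at most $c$ in norm.

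**Definition 3.** The *centered loss* of the $i$th example is $X_i(w)=R(w)-r(z_i,w)$.

The centered losses are independent and have mean zero at each fixed $w$. Their average is the generalization gap $R-R_n$. If every $r(z,\cdot)$ is $L$-Lipschitz, then so is $R$, and each $X_i$ is $2L$-Lipschitz.

## 3 Generalization via Gaussian replacement

This section first states the replacement lemma, which does not involve an algorithm, and then applies it to GD. Appendix B contains all the proofs.

### 3.1 Replacement lemma for the generalization gap

Let $\xi\sim N(0,8\pi L^2I_Q)$. A standard normal variable $g$ has $\mathbb E\,g_+=1/\sqrt{2\pi}$, so this choice of variance gives
$$\mathbb E\,\langle\xi,v\rangle_+=2L\|v\|\qquad\text{for all }v\in\mathbb R^Q. \tag{1}$$

**Lemma 1. (Replacement Lemma)** Suppose every $r(z,\cdot)$ is $L$-Lipschitz, and fix a nonempty bounded set $K\subseteq\mathcal W$. For every $i$ and every fixed bounded continuous $F:K\to\mathbb R$,
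$$\mathbb E\sup_{w\in K}\big[F(w)+X_i(w)\big]\le\mathbb E\sup_{w\in K}\big[F(w)+\langle\xi,w\rangle\big]. \tag{2}$$
Consequently,
$$\mathbb E\sup_{w\in K}\big[R(w)-R_n(w)\big]\le\frac1{\sqrt n}\,\mathbb E\sup_{w\in K}\langle\xi,w\rangle. \tag{3}$$

To see the idea, suppose $F$ is maximized at $u$. Moving from $u$ to $w$ gains at most $2L\|w-u\|$ from the centered loss. The Gaussian term earns that much on average if we make the same move only when $\langle\xi,w-u\rangle>0$. Otherwise we stay at $u$, where $F$ is at least as large as at $w$.

### 3.2 Generalization bound of the gradient descent algorithm

#### 3.2.1 Settings

Fix an initial point $w^{(0)}$, a number of iterations $T$, and learning rates $\alpha^{(t)}\ge0$. GD returns $\hat w=w^{(T)}$, where the iterates lie in $\mathcal W$ and satisfy
$$w^{(t)}=w^{(t-1)}-\frac{\alpha^{(t)}}n\sum_{j=1}^n\nabla r(z_j,w^{(t-1)}).$$

We use the hypotheses of [5]. The classifier is $L_1$-Lipschitz in $w$, and the loss is $L_l$-Lipschitz in the output of the classifier. Hence $r(z,\cdot)$ is $L$-Lipschitz with $L=L_1L_l$. As in [5], this constant also bounds $\|\nabla r\|$, which is automatic at interior points of $\mathcal W$.

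The number $\eta$ is a Lipschitz constant, common to all $t$, $i$ and $z^n$, of the update with one example left out:
$$G(w)=w-\frac{\alpha^{(t)}}n\sum_{j\ne i}\nabla r(z_j,w).$$
We put
$$C_2=\sum_{t=1}^T\eta^{T-t}\alpha^{(t)},\qquad \beta=\frac{2C_2L}{n},\qquad \bar w=\mathbb E\hat w,$$
and fix $\delta_1,\delta_2\in(0,1)$. Neither $r(z,\cdot)$ nor $\mathcal W$ needs to be convex.

#### 3.2.2 Concentration of $\hat w$

**Lemma 2.** The output $\hat w$ has differences bounded by $\beta$. With probability at least $1-\delta_1$, it belongs to
$$K=\{w\in\mathcal W:\|w-\bar w\|_\infty\le a\},\qquad a=\beta\sqrt{\frac n2\ln\frac{2Q}{\delta_1}}. \tag{4}$$

The set $K$ does not depend on the sample, so Lemma 1 applies to it. It lies in a cube, over which a linear function can be maximized one coordinate at a time.

#### 3.2.3 Application of the replacement lemma

**Theorem 1.** In the setting of Section 3.2.1, with probability at least $1-\delta_1-\delta_2$,
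$$R(\hat w)-R_n(\hat w)\le\frac{4\sqrt2\,C_2L_1^2L_l^2\,Q\sqrt{\ln(2Q/\delta_1)}}{n}+C_r\sqrt{\frac{\ln(1/\delta_2)}{2n}}. \tag{5}$$

For $C_r=1$, this is Theorem 3 of [5] with universal constant $C_1=4\sqrt2$. The value computed in the supplement of [5] is about 88.

The normalization $C_r=1$ is implicit in [5], where it enters through the Rademacher bound quoted as Theorem C.1. Some such normalization is necessary. For example, take $n=1$ and a loss equal to $0$ or $M$ according to a fair label, regardless of $w$. The gap is then $M/2$ with probability $1/2$, although $L_l=0$.

Replacing the cube by a Euclidean ball costs one further standard inequality and gives a better dependence on $Q$.

**Corollary 1.** In the same setting, with probability at least $1-\delta_1-\delta_2$,
$$R(\hat w)-R_n(\hat w)\le\frac{4\sqrt{\pi Q}\,C_2L_1^2L_l^2\big(1+\sqrt{\ln(1/\delta_1)}\big)}{n}+C_r\sqrt{\frac{\ln(1/\delta_2)}{2n}}. \tag{6}$$

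## 4 Comparison with earlier proofs

Table 1 compares our proof with that of [5], and with the shortest alternative we can assemble from the literature, which inserts Maurer's inequality [9] into the argument of [8]. All three share the stability recursion and the two concentration steps.

Table 1: Steps used to bound the expected largest gap on the localized set.

| Proof | Steps |
|---|---|
| Dong et al. [5] | Symmetrization; scalar contraction; transfer of covers; volume estimate; Dudley's theorem; entropy integral |
| [8] combined with [9] | Symmetrization; vector contraction; maximization of a linear function |
| This paper | Lemma 1; maximization of a linear function |

Lemma 1 does not carry out symmetrization and contraction internally. The exchange step in [9] expands a random sign into a supremum over pairs of points, removes an absolute value using the symmetry of the pair, and splits the supremum again using the symmetry of the noise. Our exchange step is the single chain in Eq. 7, and it makes the preceding symmetrization unnecessary as well. The price, relative to that route, is a factor of two in the universal constant.

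## 5 Conclusion

The generalization bound of [5] follows from a one-line recursion, McDiarmid's inequality, and an elementary replacement of centered losses by linear functions. GD enters only through the bounded differences of its output. The proof therefore also covers any other deterministic algorithm with that property.

## Broader Impact

This work simplifies the proof of an existing guarantee, which may make it easier to teach and to verify. It introduces no new algorithm or data.

## A Preliminaries

**Lemma A.1.** [10] (McDiarmid's inequality) If a measurable $\varphi:\mathcal Z^n\to\mathbb R$ has differences bounded by $c$, then for every $\delta\in(0,1)$,
$$\mathbb P\Big[\varphi>\mathbb E\varphi+c\sqrt{\tfrac n2\ln\tfrac1\delta}\Big]\le\delta.$$

The next inequality is used only for Corollary 1.

**Lemma A.2.** [1, Theorem 3.1] (Efron–Stein inequality) Let $z^{n,i}$ be $z^n$ with $z_i$ replaced by an independent copy. For square-integrable $\varphi:\mathcal Z^n\to\mathbb R$,
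$$\operatorname{Var}\varphi\le\frac12\sum_{i=1}^n\mathbb E\big(\varphi(z^n)-\varphi(z^{n,i})\big)^2.$$

## B Proofs of theorems and lemmas

### B.1 Proof of Lemma 1

*Proof.* Given $\epsilon>0$, choose $u\in K$ such that $F\le F(u)+\epsilon$ on $K$. For every $w\in K$ and every value of $z_i$,
$$
\begin{aligned}
F(w)+X_i(w)-X_i(u)
&\overset{(a)}{\le}F(w)+2L\|w-u\|\\
&\overset{(b)}{=}\mathbb E_\xi\max\big\{F(w)+\langle\xi,w-u\rangle,\ F(w)\big\}\\
&\overset{(c)}{\le}\mathbb E_\xi\sup_{v\in K}\big[F(v)+\langle\xi,v-u\rangle\big]+\epsilon,
\end{aligned}\tag{7}
$$
where (a) holds because $X_i$ is $2L$-Lipschitz; (b) is Eq. 1; and (c) takes $v=w$ for the first entry of the maximum and $v=u$ for the second.

Take the supremum over $w$ and then the expectation over $z_i$. Since $u$ is fixed, $X_i(u)$ and $\langle\xi,u\rangle$ have mean zero and drop out. Letting $\epsilon\to0$ gives Eq. 2.

Now let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, independent of $z^n$. For $i=1,\dots,n$ in turn, apply Eq. 2 conditionally on the other summands, with
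$$F(w)=\sum_{j<i}\langle\xi_j,w\rangle+\sum_{j>i}X_j(w).$$
This function is bounded and continuous on $K$, and is independent of $(z_i,\xi_i)$. The $n$ resulting inequalities combine to give
$$\mathbb E\sup_{w\in K}\sum_{i=1}^nX_i(w)\le\mathbb E\sup_{w\in K}\Big\langle\sum_{i=1}^n\xi_i,\,w\Big\rangle.$$
The vector $\sum_i\xi_i$ has the law of $\sqrt n\,\xi$, so dividing by $n$ gives Eq. 3. □

### B.2 Proof of Lemma 2

*Proof.* Run GD on two samples that differ only in the $i$th example, and let $d_t$ be the distance between their $t$th iterates. At step $t$, both runs apply the same $\eta$-Lipschitz map $G$, and each then subtracts a vector of norm at most $\alpha^{(t)}L/n$. Therefore
$$d_0=0,\qquad d_t\le\eta\,d_{t-1}+\frac{2\alpha^{(t)}L}{n},$$
which gives $d_T\le\beta$.

Apply Lemma A.1 to each of the $2Q$ functions $\pm\hat w_{[q]}$, with $c=\beta$ and $\delta=\delta_1/(2Q)$. A union bound gives $\mathbb P[\hat w\notin K]\le\delta_1$. □

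### B.3 Proof of Theorem 1

*Proof.* The set $K$ in Eq. 4 is bounded, and it is nonempty because it contains $\hat w$ with positive probability. Let $\Phi=\sup_{w\in K}[R(w)-R_n(w)]$.

Replacing one example changes $R_n(w)$ by at most $C_r/n$ at every $w$, so $\Phi$ has differences bounded by $C_r/n$. By Lemma 2, Lemma A.1 and a union bound, with probability at least $1-\delta_1-\delta_2$,
$$R(\hat w)-R_n(\hat w)\le\Phi\le\mathbb E\Phi+C_r\sqrt{\frac{\ln(1/\delta_2)}{2n}}. \tag{8}$$
Moreover,
$$\mathbb E\Phi\overset{(a)}{\le}\frac1{\sqrt n}\,\mathbb E\sup_{w\in K}\langle\xi,w-\bar w\rangle\overset{(b)}{\le}\frac a{\sqrt n}\sum_{q=1}^Q\mathbb E|\xi_{[q]}|\overset{(c)}{=}\frac{4LQa}{\sqrt n}=\frac{4\sqrt2\,C_2L^2Q\sqrt{\ln(2Q/\delta_1)}}{n},$$
where (a) uses Eq. 3 and $\mathbb E\xi=0$; (b) uses $\|w-\bar w\|_\infty\le a$; and (c) uses $\mathbb E|\xi_{[q]}|=2\,\mathbb E(\xi_{[q]})_+=4L$. Substituting this into Eq. 8, with $L=L_1L_l$, gives Eq. 5. □

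### B.4 Proof of Corollary 1

*Proof.* By Lemma 2, $\hat w$ has differences bounded by $\beta$. Summing Lemma A.2 over its coordinates gives $\mathbb E\|\hat w-\bar w\|^2\le n\beta^2/2$, and hence $\mathbb E\|\hat w-\bar w\|\le\beta\sqrt{n/2}$.

The function $\|\hat w-\bar w\|$ also has differences bounded by $\beta$. By Lemma A.1, with probability at least $1-\delta_1$, the output lies in
$$K'=\{w\in\mathcal W:\|w-\bar w\|\le\rho\},\qquad\rho=\beta\sqrt{n/2}\,\big(1+\sqrt{\ln(1/\delta_1)}\big).$$
Thus Eq. 8 holds with $\Phi$ defined over $K'$. By Eq. 3 and $\mathbb E\|\xi\|\le L\sqrt{8\pi Q}$,
$$\mathbb E\Phi\le\frac{\rho\,\mathbb E\|\xi\|}{\sqrt n}\le\frac{4\sqrt{\pi Q}\,C_2L^2\big(1+\sqrt{\ln(1/\delta_1)}\big)}{n},$$
which gives Eq. 6. □
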